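\documentclass[a4paper]{article}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bh}{b_{\mathrm h}}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Geometric fluid approximation of disordered Markov chains, and a lower bound on effective conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric fluid approximation (GFA) turns a continuous-time Markov chain into an ODE by embedding the states with diffusion maps and fitting the drift with a Gaussian process. It has been seen to work on population chains whose rates are perturbed at random from state to state. However, the ODE that it finds on such chains has not been identified.

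We show that under stationary ergodic disorder the GFA converges to an ODE determined by an electrical network problem. In general this is not the fluid limit. For a birth chain with $d$ species and i.i.d.\ rates $\xi$, the GFA moves at the effective conductivity $\sigma$ of the rates, while the chain moves at speed $H_d=1/\E[d/(\xi_1+\dots+\xi_d)]$. We prove that $\sigma\ge H_d$ for every law in every dimension, which sharpens the classical third-order conductivity bound. For $d\ge2$ and bounded contrast the gap has exact order $(\Var\xi)^2$. The GFA is therefore always too fast on these chains, but it squares the error made by averaging the rates.
\end{abstract}

\section{Introduction}
A fluid approximation describes a large continuous-time Markov chain (CTMC) by a small system of ordinary differential equations (ODEs). The classical construction needs a population chain (pCTMC), whose states are vectors of counts and whose rates are smooth functions of those counts \cite{kurtz,dn}. Michaelides, Hillston and Sanguinetti \cite{mhs} introduced the \emph{geometric fluid approximation} (GFA) to remove this requirement. It reads coordinates off the spectrum of the transition graph and learns a drift field by regression.

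An important test in \cite{mhs} is a predator--prey chain with independent noise on every rate, for which the GFA follows simulations closely. This is harder to explain than it looks. A chain with disordered rates lingers where the rates are low, so its velocity is not the average of its local drifts. The regression, on the other hand, gives every state the same weight. Which ODE, then, does the GFA find when the disorder stays comparable to the rates as the system grows? And is it the right one?

In this paper we answer both questions. The eigenvectors adapt to the disorder on the scale of single transitions, and the GFA converges to the mean drift measured in the harmonic coordinates of the symmetrised chain (Theorem~\ref{thm:limit}). For two families of chains with independent rates we compare this with the fluid limit, and find that the GFA runs too fast (Theorems~\ref{thm:birth} and~\ref{thm:bd}). With several species, the comparison amounts to an inequality between the effective conductivity of a random network and the speed of a directed walk on it. That inequality (Theorem~\ref{thm:cond}) appears to be new, and we obtain it from an exact identity.

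\section{Background theory and related work}

\subsection{Population chains with disordered rates}
Let $D=(0,1)^d$ and $I_N=\{1,\dots,N\}^d$. Let $(\theta_z)_{z\in\Z^d}$ be an ergodic measure-preserving action on a standard probability space $(\Omega,\mathbb P)$ of environments.

\begin{definition}
A \emph{disordered pCTMC} has finitely many reactions $r$. Each has a jump $\nu_r\in\Z^d\setminus\{0\}$, a smooth propensity $f_r\ge0$ on $\overline D$, and a bounded random factor $\xi_r\ge0$. Put $q_r(x,\omega)=f_r(x)\xi_r(\omega)$. In the environment $\omega$, reaction $r$ takes $z\in I_N$ to $z+\nu_r$ at rate $Nq_r(z/N,\theta_z\omega)$, unless $z+\nu_r\notin I_N$. We require that, for some $\kappa>0$ and each species $i$,
\begin{equation}\label{eq:ell}
\text{some reaction has }\nu_r=\pm e_i\text{ and }q_r(x,\omega)\ge\kappa x_i .
\end{equation}
\end{definition}

We write $Q$ for the generator. Condition \eqref{eq:ell} allows mass-action rates that vanish at the boundary, as in the Lotka--Volterra model with factors bounded away from zero. We say that the chain $X_N$ has \emph{fluid drift} $b$ if $X_N/N$ converges in probability, over chain and environment, to the solution of $\dot x=b(x)$ while this stays in $D$.

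\subsection{The geometric fluid approximation}
Algorithm~1 of \cite{mhs} applies diffusion maps \cite{cl} to $I+\epsilon Q$ for a small $\epsilon$. Let $\mathsf C$ be the off-diagonal part of $(Q+Q^\top)/2$, and let $\Lambda=\operatorname{diag}(\mathsf C\one)$. To first order in $\epsilon$, the successive matrices of that algorithm are
\[
S=I+\epsilon\mathsf C,\quad \tilde P=I+\epsilon\Lambda,\quad V=I+\epsilon(\mathsf C-2\Lambda),\quad \tilde D=I-\epsilon\Lambda,
\]
and finally $H^{(1)}_{ss}=I-\epsilon(\Lambda-\mathsf C)$. We work in the limit $\epsilon\to0$, where the method reads as follows.
\begin{enumerate}
\item Embed $z$ at $Y_z=(\phi_1(z),\dots,\phi_K(z))$. Here $\phi_0=1,\phi_1,\dots$ are eigenvectors of $\Lambda-\mathsf C$ in increasing order of eigenvalue, orthonormal for the uniform probability on $I_N$.
\item Regress the drifts $(QY)_z$ on the positions $Y_z$, using all states. The prior is a centred Gaussian process with kernel $e^{-|y-y'|^2/2l^2}$, and we write the noise variance as $\beta(Nl)^d$. Call the posterior mean $F_N$.
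\item Solve $\dot y_N=F_N(y_N)$ from the initial point $Y_{z_N}$. Decode by Voronoi cells: $\hat z_N(t)$ is a state whose image is nearest to $y_N(t)$.
\end{enumerate}

\paragraph{Known guarantees}
The consistency result of \cite{mhs} concerns an unweighted version of the method on grid pCTMCs without disorder. Eigenvectors of random conductance Laplacians are known to homogenise \cite{bd}, and finitely many Laplace eigenfunctions embed a closed manifold \cite{bates}. These facts do not determine the limit of the GFA, because $QY$ involves discrete gradients of eigenvectors, which do not converge strongly.

\subsection{Effective conductivity}
Put i.i.d.\ conductances with the law of $\xi\ge0$ on the edges of $\Z^d$, and let $\xi_i$ be the one on $\{0,e_i\}$. The effective conductivity is
\begin{equation}\label{eq:sigma}
\sigma=\inf_{\psi\in L^\infty(\Omega)}\frac1d\,\E\sum_{i=1}^d\xi_i\,(1+\psi\circ\theta_{e_i}-\psi)^2 .
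\end{equation}
It lies between the harmonic mean $H(\xi)=1/\E[1/\xi]$ and $\E\xi$. In the plane, Keller--Dykhne duality gives $\sigma(\xi)\sigma(1/\xi)=1$ for laws bounded away from $0$ and $\infty$ \cite{fk}.

\paragraph{Known bounds}
The variational method of Beran and Miller \cite{beran,miller}, extended to many components in \cite{pham}, gives bounds that are exact to third order in the contrast. For spherical cells, the case corresponding to the lattice, the lower one is
\begin{equation}\label{eq:bm}
\sigma\ge\sigma_3:=\frac{\E[\xi/(\xi+h)]}{\E[1/(\xi+h)]},\qquad h=(d-1)H(\xi).
\end{equation}
Bruno and Golden \cite{bg} obtained fourth-order bounds for two-valued laws on $\Z^2$. At small contrast there are also accurate series expansions \cite{luck,fk}.

\section{Methodology}
We first identify the drift that the GFA learns, and then state the conductivity bound needed to compare it with the fluid drift.

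\subsection{The harmonic drift}
On the scale of single transitions a low eigenvector is almost harmonic. It should therefore look like the electrical potential with the same mean slope, stretching across slow edges and contracting across fast ones. This suggests the following construction.

Let $\mathcal P$ be the $L^2$ closure of the fields $(\psi\circ\theta_{\nu_r}-\psi)_r$ with $\psi\in L^\infty(\Omega)$. For $x\in D$ and $p\in\R^d$, let $g(x,p)$ minimise
\[
\E\sum_rq_r(x)\,g_r^2\qquad\text{over }g\in(p\cdot\nu_r)_r+\mathcal P .
\]
Every jump is a sum of unit steps, so by \eqref{eq:ell} this form is coercive on $\mathcal P$. The minimiser is thus unique, linear in $p$ and smooth in $x$. It is characterised by $(q_rg_r)_r\perp\mathcal P$.

\begin{definition}
The \emph{harmonic drift} $\bh$ and the homogenised matrix $a$ are given by
\[
p\cdot\bh(x)=\E\sum_rq_r(x)\,g_r(x,p),\qquad a(x)p=\E\sum_rq_r(x)\,g_r(x,p)\,\nu_r .
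\]
\end{definition}

The matrix $a$ is symmetric, and $p\cdot a(x)p$ is the minimal energy, which is at least $\kappa\sum_ix_ip_i^2$. Replacing $g_r$ by $p\cdot\nu_r$ would give the \emph{averaged drift} $\bar b=\sum_r\nu_r\E q_r$. Without disorder, $\bh$ and $\bar b$ both equal the classical drift.

\subsection{Convergence result}
\begin{theorem}\label{thm:limit}
Consider a disordered pCTMC. Let $x:[0,T]\to D$ solve $\dot x=\bh(x)$, and let $z_N/N\to x(0)$. There is a deterministic $K_0$ such that for each $K\ge K_0$, almost surely,
\[
\limsup_{N\to\infty}\ \sup_{t\le T}\big|\hat z_N(t)/N-x(t)\big|\le C\beta+C_\beta l^2
\]
for all $0<\beta\le\beta_0$ and $0<l\le l_0(\beta)$. The constants do not depend on the environment or on the choice of eigenvectors.
\end{theorem}

The proof homogenises the eigenvectors together with their gradients (Appendix~\ref{app:dm}). It then controls the regression near the embedded manifold, which the ODE is free to leave (Appendix~\ref{app:gp}).

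\subsection{Conductivity result}
For independent copies $\xi_1,\dots,\xi_d$ of $\xi$, put
\[
H_d=\Big(\E\,\frac d{\xi_1+\dots+\xi_d}\Big)^{-1}.
\]

\begin{theorem}\label{thm:cond}
For every $d\ge1$ and every law on $[0,\infty)$, we have $\sigma\ge H_d$. If $d\ge2$ and $\xi\in[1/M,M]$, then
\[
c\,(\Var\xi)^2\le\sigma-H_d\le C\,(\Var\xi)^2,
\]
where $c,C>0$ depend only on $d$ and $M$.
\end{theorem}

The proof (Appendix~\ref{app:cond}) tilts the law of the conductances exponentially and writes the gap as an integral of squares. We also show there that $H_d\ge\sigma_3$. The inequality is strict for every non-constant law when $d\ge3$, and for every law with more than two values when $d=2$.

The gain can be large. For exponential conductances of mean one, $H(\xi)=\sigma_3=0$, whereas Theorem~\ref{thm:cond} gives $\sigma\ge1-1/d$. In the plane, for $\xi\in[1/M,M]$, duality adds an upper bound:
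\[
\Big(\E\,\frac2{\xi_1+\xi_2}\Big)^{-1}\le\sigma\le\E\,\frac{2\xi_1\xi_2}{\xi_1+\xi_2}.
\]

\section{Exact observations}

\subsection{Models}
In both models below the propensities equal one and the random factors lie in $[1/M,M]$.

\paragraph{Birth process with several species}
There are $d\ge2$ reactions, with jumps $e_1,\dots,e_d$. The factors are i.i.d.\ over reactions and states.

\paragraph{Birth--death process}
Here $d=1$, and the jumps $+1$ and $-1$ have factors $\xi_+$ and $\xi_-$.

\subsection{Comparing the geometric and true fluid limits}

\begin{theorem}\label{thm:birth}
For the birth process,
\[
b=H_d\one,\qquad\bh=\sigma\one,\qquad\bar b=(\E\xi)\one .
\]
Unless $\xi$ is constant, the GFA is strictly faster than the chain. Up to constants depending on $d$ and $M$,
\[
|\bh-b|\asymp(\Var\xi)^2\asymp|\bar b-b|^2 .
\]
\end{theorem}

\begin{proof}
The chain never returns to a state. After averaging over the environment, its pairs (jump, holding time) are therefore i.i.d.\ until it meets the boundary. Their means are $\one/d$ and $1/(NdH_d)$, so the law of large numbers gives $b$.

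Since $\one\cdot\nu_r=1$ for all $r$, we have $\bh=a\one$. By symmetry among the species, this is $\one$ multiplied by $\one\cdot a\one/d=\sigma$. Theorem~\ref{thm:cond} now gives the sign and size of $\bh-b$. Finally, with $m=\E\xi$ and $\bar\xi=\sum_i\xi_i/d$,
\[
\frac1{H_d}-\frac1m=\E\frac{(\bar\xi-m)^2}{m^2\bar\xi}\asymp\Var\xi.\qedhere
\]
\end{proof}

For example, take two species, and rates $1$ or $9$ with equal probability. Duality gives $\sigma=3$. Averaging the rates predicts speed $5$, the GFA predicts $3$, and the true speed is $45/17\approx2.65$.

For the birth--death process, the admissible fields of slope one are $(g,-g\circ\theta_{-1})$ with $\E g=1$. Put $\xi_-'=\xi_-\circ\theta_1$. The energy $\E[(\xi_++\xi_-')g^2]$ is least when $g$ is proportional to $1/(\xi_++\xi_-')$, so
\begin{equation}\label{eq:1d}
\bh=\E\Big[\frac{\xi_+-\xi_-'}{\xi_++\xi_-'}\Big]\Big/\ \E\Big[\frac1{\xi_++\xi_-'}\Big].
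\end{equation}

\begin{theorem}\label{thm:bd}
Let the birth and death factors be two independent i.i.d.\ sequences, not both constant. Then $b$ is the point nearest to zero of the interval
\[
\big[\,H(\xi_+)-\E\xi_-,\ \ \E\xi_+-H(\xi_-)\,\big],
\]
and $\bh$ lies in its interior. In particular, $\bh/b>1$ whenever $b\ne0$.
\end{theorem}

\begin{proof}
Apply Solomon's law of large numbers, in the form of \cite[Theorem~2.1.9]{zeitouni}, to the uniformised chain. For ergodic rates it says that $b$ is the reciprocal of
\begin{equation}\label{eq:sol}
\E\sum_{k\ge0}\frac1{\xi_+\circ\theta_{-k}}\prod_{j=0}^{k-1}\frac{\xi_-}{\xi_+}\circ\theta_{-j}
\end{equation}
if this is finite. The mirror statement holds for motion to the left, and $b=0$ if both series are infinite. Under independence the series are geometric, and the reciprocal of \eqref{eq:sol} is $(H(\xi_+)-\E\xi_-)_+$. This proves the first claim.

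By \eqref{eq:1d}, the difference $\bh-H(\xi_+)+\E\xi_-$ has the sign of
\[
\E\Big[\Big(1-\frac{H(\xi_+)}{\xi_+}\Big)\frac{\xi_+}{\xi_++\xi_-}\Big]+\E\Big[\frac{\E\xi_--\xi_-}{\xi_++\xi_-}\Big].
\]
Given $\xi_-$, the first term is the covariance of two strictly increasing functions of $\xi_+$. Given $\xi_+$, the second is the covariance of two strictly decreasing functions of $\xi_-$. So the sum is positive. The other endpoint follows by reflection.
\end{proof}

The GFA can move when the fluid limit does not. If $\xi_-=2$, and $\xi_+$ is $1$ or $7$ with equal probability, then $b=0$ and $\bh=1/2$.

\paragraph{Dependent rates}
Without independence, even the direction can be wrong. Let $(\xi_+,\xi_-')$ run periodically through $(15,5)$, $(15,5)$, $(1,19)$, with a uniform random phase. Then \eqref{eq:1d} gives $\bh=2/3$. Over a period the death rates multiply to $475$ and the birth rates to $225$, so the mirror image of \eqref{eq:sol} is finite and $b<0$. The symmetrised graph here is a path with equal weights. Thus an ideal diffusion geometry, the feature to which \cite{mhs} attributes accuracy, does not guarantee it.

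\subsection{First passage times}
The passage time to a target set is estimated in \cite{mhs} by the time at which $\hat z_N$ enters it. Take the birth process, or the chain of Theorem~\ref{thm:bd} with $b>0$, and a target $\{x_1\ge x_1(0)+\delta\}$ that the orbit reaches inside $D$. The true passage time tends to $\delta/b_1$. By Theorem~\ref{thm:limit}, the estimate tends to $\delta/(\bh)_1$ as $N\to\infty$, $l\to0$ and $\beta\to0$ in that order. For non-constant rates this is strictly smaller, so the probability that the chain has arrived by the predicted time tends to zero.

\section{Conclusions}
On a disordered chain the GFA homogenises the rates as a resistor network would. For the birth process this agrees with the true transport up to $(\Var\xi)^2$, which shows how the method can be accurate in practice without being consistent.

The results have limits. Theorem~\ref{thm:limit} prescribes the hyperparameters, whereas \cite{mhs} fits them by likelihood. Condition \eqref{eq:ell} also excludes deleting transitions of every type at random. For $d\ge2$ the sign of the error is proved only for i.i.d.\ births. Extending the comparison to general reaction networks would require the velocity of a multidimensional random walk in a random environment, for which no general formula is known.

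\appendix
\section{Diffusion maps for disordered graphs}\label{app:dm}
We identify a function $u$ on $I_N$ with the step function $u(\lceil Nx\rceil)$ on $D$. Put $\nabla_ru(z)=N(u(z+\nu_r)-u(z))$, with value zero for suppressed jumps. Then $Qu=\sum_rq_r\nabla_ru$. The operator $A_N=2N(\Lambda-\mathsf C)$ has the Dirichlet form
\[
\mathcal E_N(u)=N^{-d}\sum_{z,r}q_r(z/N,\theta_z\omega)\,(\nabla_ru(z))^2 .
\]
Write $A_N\phi_k^N=\lambda_k^N\phi_k^N$. In this appendix and the next, constants are independent of $N$, of $\omega$ and of any subsequence chosen.

\paragraph{Uniform estimates}
For $u$ on $\{1,\dots,N\}$, put
\[
\Gamma=N^{-1}\sum_ju(j)^2+\sum_{j<N}j\,(u(j+1)-u(j))^2 .
\]
Some $j_0\ge N/2$ has $u(j_0)^2\le2\Gamma$. Cauchy--Schwarz between $j$ and $j_0$ gives $u(j)^2\le C\ell(j)\Gamma$, where $\ell(j)=1+\log(N/j)$.

Apply this on each line of $I_N$ in direction $i$, and call the resulting quantity $\Gamma_i$. It does not depend on $z_i$, and $\|\Gamma_i\|_1\le C(\|u\|_2^2+\mathcal E_N(u))$ by \eqref{eq:ell}. For $d\ge2$, the Loomis--Whitney inequality gives
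\[
\int|u|^{\frac{2d}{d-1}}\prod_i\ell(z_i)^{-\frac1{d-1}}\le C\int\prod_i\Gamma_i^{\frac1{d-1}}\le C\prod_i\|\Gamma_i\|_1^{\frac1{d-1}}.
\]
Every moment of $\ell$ is bounded in $N$. H\"older's inequality therefore yields
\[
\|u\|_{2\mu/(\mu-2)}^2\le C\big(\|u\|_2^2+\mathcal E_N(u)\big),\qquad\mu=2d+1 .
\]
For $d=1$ this follows directly from the pointwise bound. By Varopoulos' theorem \cite[Section~2.4]{davies}, this Sobolev inequality implies
\begin{equation}\label{eq:ultra}
\|e^{-tA_N}\|_{2\to\infty}\le Ct^{-\mu/4},\qquad0<t\le1 .
\end{equation}
Taking $t=1/(1+\lambda_k^N)$ gives $\sum_{j\le k}\phi_j^N(z)^2\le C(1+\lambda_k^N)^{\mu/2}$. Using this both pointwise and averaged over $z$,
\begin{equation}\label{eq:weyl}
\|\phi_k^N\|_\infty^2+k\le C(1+\lambda_k^N)^{\mu/2}.
\end{equation}
Also $\lambda_k^N\le C_k$, by the min--max principle applied to $k+1$ smooth functions with disjoint supports.

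We use the following case of \cite[Theorem~4.9]{bk}. Suppose symmetric conductances on $\Z^d$ have bounded size and range, and are bounded below on nearest-neighbour edges. Then bounded solutions of the heat equation are H\"older continuous in the interior, uniformly under diffusive scaling. Our conductances meet these conditions over any compact subset of $D$, and can be modified outside it. Applied to $e^{-t\lambda_k^N}\phi_k^N$, the theorem shows that the $\phi_k^N$ are H\"older on the lattice points of such a subset, uniformly in $N$.

Hence any sequence of $N$ has a subsequence along which, for all $k$, we have $\lambda_k^N\to\lambda_k$ and $\phi_k^N\to\Phi_k$ boundedly and locally uniformly. We work along such a subsequence. The $\Phi_k$ are orthonormal and satisfy \eqref{eq:weyl}. They are complete in $L^2(D)$, because for $\varphi\in C_c^\infty(D)$ the tail
\[
\sum_{k>K}\langle\varphi,\phi_k^N\rangle^2\le\mathcal E_N(\varphi)/\lambda_{K+1}^N
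\]
tends to zero as $K\to\infty$, uniformly in $N$.

\paragraph{The limiting drift}
\begin{lemma}\label{lem:hom}
For $\omega$ outside a fixed null set, $-\nabla\cdot(a\nabla\Phi_k)=\lambda_k\Phi_k$ in $D$, and $Q\phi_k^N\to\bh\cdot\nabla\Phi_k$ weakly in $L^2(D)$.
\end{lemma}

\begin{proof}
We use stochastic two-scale convergence \cite{zp}. Choose a countable set of bounded functions $\psi$ that is dense in $L^2(\Omega)$, and a countable dense set of fields $\zeta\in\mathcal P^\perp$. Let $\mathcal D$ consist of $1$ and all the functions $\xi_r$, $\zeta_r$ and $\xi_r(\psi\circ\theta_{\nu_r}-\psi)$. By the ergodic theorem, for almost every $\omega$,
\[
N^{-d}\sum_z\varphi(z/N)\,(\alpha\alpha')(\theta_z\omega)\to\E[\alpha\alpha']\int\varphi
\qquad\text{for all }\alpha,\alpha'\in\mathcal D,\ \varphi\in C_c(D).
\]
Fix such an $\omega$ and drop the index $k$. By \eqref{eq:ell}, each $\nabla_r\phi^N$ is bounded in $L^2_{\rm loc}(D)$. A diagonal argument and the Riesz theorem give a further subsequence and $w_r\in L^2_{\rm loc}(D;L^2(\Omega))$ with
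\[
N^{-d}\sum_z\nabla_r\phi^N(z)\,\varphi(z/N)\,\alpha(\theta_z\omega)\to\int\varphi\,\E[w_r\alpha]
\]
for all such $\varphi$ and $\alpha$. From now on $\varphi$ is smooth. Taking $\alpha=1$ and summing by parts shows that $\Phi\in H^1_{\rm loc}$ and $\E w_r=\nu_r\cdot\nabla\Phi$.

A field $\zeta\in\mathcal P^\perp$ satisfies $\sum_r(\zeta_r\circ\theta_{-\nu_r}-\zeta_r)=0$ almost surely. For large $N$, therefore,
\[
N^{-d}\sum_{z,r}\nabla_r(\varphi\phi^N)(z)\,\zeta_r(\theta_z\omega)=0 .
\]
Expand by the product rule and let $N\to\infty$. This gives $\E\sum_r(w_r-\nu_r\cdot\nabla\Phi)\zeta_r=0$ for almost every $x$. Thus $w(x)\in(\nu_r\cdot\nabla\Phi(x))_r+\mathcal P$.

Next, test the eigenvalue equation against $N^{-1}\varphi(z/N)\psi(\theta_z\omega)$. This function tends to zero uniformly, while its gradient is $\varphi\,(\psi\circ\theta_{\nu_r}-\psi)+O(1/N)$. The limit gives $(q_rw_r)_r\perp\mathcal P$ for almost every $x$. Hence $w(x)=g(x,\nabla\Phi(x))$.

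Testing against $\varphi$ itself now gives the differential equation. Moreover,
\[
\langle Q\phi^N,\varphi\rangle\to\int\varphi\,\E\sum_rq_rw_r=\int\varphi\,\bh\cdot\nabla\Phi .
\]
The limit does not depend on the further subsequence, and $\|Q\phi^N\|_2^2\le C\lambda^N$ is bounded. Weak convergence follows.
\end{proof}

Since $a$ is smooth and locally elliptic, each $\Phi_k$ is smooth. On compact subsets of $D$, its derivatives of any fixed order are bounded by a polynomial in $\lambda_k$.

\paragraph{Separation of states}
Fix open cubes $U_0\Subset U\Subset U'\Subset D$, with the orbit $x([0,T])$ contained in $U_0$. Put $\Phi=(\Phi_1,\dots,\Phi_K)$.

\begin{lemma}\label{lem:sep}
There are $K_0$ and $c>0$ such that, for $K\ge K_0$,
\begin{align}
|\Phi(x')-\Phi(x)|&\ge c|x'-x|&&\text{on }U'\times U'\text{ and on }U\times D,\label{eq:sep}\\
|Y_z-\Phi(x)|&\ge c|z/N-x|-o(1)&&\text{uniformly in }x\in U,\ z\in I_N.\label{eq:sepN}
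\end{align}
\end{lemma}

\begin{proof}
Let $A=-\nabla\cdot a\nabla$. For $\varphi\in C_c^\infty(D)$ and every $j$,
\[
|\langle\varphi,\Phi_k\rangle|\le(1+\lambda_k)^{-j}\|(1+A)^j\varphi\|_2 .
\]
By \eqref{eq:weyl}, the eigenfunction expansion of $\varphi$ thus converges uniformly on $D$ and in $C^1(U')$, at a deterministic rate. Its partial sums are affine functions of $\Phi$, with Lipschitz constant at most $\|\varphi\|_2$.

Apply this to functions that equal $x_1,\dots,x_d$ on $U'$, and to a function $\varphi_0\in C_c^\infty(U')$ that equals one on $U$. For $K\ge K_0$ we obtain affine maps $\pi$ and $\pi_0$ with
\[
\|\nabla(\pi\circ\Phi)-I\|\le\tfrac12\ \text{ on }U',\qquad|\pi_0\circ\Phi-\varphi_0|\le\tfrac13\ \text{ on }D .
\]
The first bound gives \eqref{eq:sep} on $U'\times U'$. The second gives it when $x\in U$ and $x'\notin U'$. Local uniform convergence gives \eqref{eq:sepN} when $z/N\in U'$.

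For the other states it suffices to show that $u_N\to0$ uniformly, where $u_N=(\pi_0(Y)-\frac12)_+$ outside $U'$ and $u_N=0$ inside. This function is bounded and is supported in a boundary layer of vanishing width, so $\|u_N\|_2\to0$. For large $N$ we have $A_Nu_N\le A_N\pi_0(Y)\le C$ wherever $u_N>0$, and $A_Nu_N\le0$ elsewhere. By \eqref{eq:ultra},
\[
u_N=e^{-tA_N}u_N+\int_0^te^{-sA_N}A_Nu_N\,ds\le Ct^{-\mu/4}\|u_N\|_2+Ct .
\]
Let $N\to\infty$ and then $t\to0$.
\end{proof}

\section{Gaussian process regression on the embedded states}\label{app:gp}
Fix $K\ge K_0$. Let $J$ be the Jacobian of $\Phi$, let $B=J\bh\in L^2(D)$, and put $k_l(y,y')=l^{-d}e^{-|y-y'|^2/2l^2}$. Define
\[
\mathcal S\alpha(y)=\int_Dk_l(y,\Phi(x'))\,\alpha(x')\,dx',\qquad\mathcal T\alpha=(\mathcal S\alpha)\circ\Phi .
\]
The operator $\mathcal T$ is positive semidefinite on $L^2(D)$. Define $\mathcal S_N$ and $\mathcal T_N$ in the same way, with $Y$ in place of $\Phi$. The posterior mean is then $F_N=\mathcal S_N(\mathcal T_N+\beta)^{-1}QY$.

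For fixed $l$ and $\beta$, we have $\mathcal T_N\to\mathcal T$ in Hilbert--Schmidt norm, and $QY\to B$ weakly by Lemma~\ref{lem:hom}. The $F_N$ are uniformly bounded and uniformly Lipschitz. Hence, locally uniformly on $\R^K$,
\[
F_N\to F:=\mathcal S(\mathcal T+\beta)^{-1}B .
\]

\begin{lemma}\label{lem:gp}
Let $\rho=(2\pi)^{d/2}\det(J^\top J)^{-1/2}$. If $x\in U_0$, $J(x)^\top\eta=0$ and $|\eta|\le l\le l_0(\beta)$, then
\[
F(\Phi(x)+\eta)=e^{-|\eta|^2/2l^2}\frac{\rho(x)}{\rho(x)+\beta}\,B(x)+O_\beta(l^2+|\eta|).
\]
\end{lemma}

\begin{proof}
For $\alpha\in C_c^2(U')$, $x\in U$ and such $\eta$,
\begin{equation}\label{eq:lap}
\mathcal S\alpha(\Phi(x)+\eta)=e^{-|\eta|^2/2l^2}\rho(x)\alpha(x)+O\big((l^2+|\eta|)\|\alpha\|_{C^2}\big).
\end{equation}
To see this, substitute $x'=x+ls$. The exponent of the kernel becomes
\[
-\frac{|\eta|^2}{2l^2}-\frac{|Js|^2}2+lP(s)+O(l^2|s|^4+|\eta||s|^2),
\]
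where $P$ is a cubic form. By \eqref{eq:sep} the exponent is at most $C-c|s|^2$, so $|s|>l^{-1/4}$ contributes negligibly. In the remaining region we expand the integrand. The terms of order $l$ are odd in $s$ and integrate to zero, which proves \eqref{eq:lap}.

Let $\alpha_0=\varphi_0B/(\rho+\beta)$ and $\varepsilon=B-(\mathcal T+\beta)\alpha_0$. By \eqref{eq:lap}, $|\varepsilon|\le Cl^2$ on $U$. Also $\|\varepsilon\|_2\le Cl^{-d}$. Since \eqref{eq:lap} handles $\mathcal S\alpha_0$, it remains to bound $\mathcal S\alpha_1$, where $\alpha_1=(\mathcal T+\beta)^{-1}\varepsilon$.

We use a Combes--Thomas weight \cite{ct}. Fix $x\in U_0$, let $r_0=\operatorname{dist}(U_0,\partial U)$, and put
\[
W(x')=\exp\big(-\gamma\min(|x'-x|,r_0)/l\big).
\]
The kernel of $W\mathcal TW^{-1}-\mathcal T$ at $(x',x'')$ vanishes unless one of the two points is in $U$. By \eqref{eq:sep} it is thus bounded in absolute value by
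\[
l^{-d}e^{-c^2|x'-x''|^2/2l^2}\big(e^{\gamma|x'-x''|/l}-1\big).
\]
By Young's inequality, this operator has norm at most $\beta/2$ if $\gamma=\gamma(\beta)$ is small. Since $\mathcal T\ge0$, we get $\frac\beta2\|W\alpha_1\|_2^2\le\langle W\alpha_1,W\varepsilon\rangle$, and so
\[
\|W\alpha_1\|_2\le C_\beta\big(l^{2+d/2}+l^{-d}e^{-\gamma r_0/l}\big).
\]
Finally, \eqref{eq:sep} gives $\|k_l(\Phi(x)+\eta,\Phi(\cdot))/W\|_2\le C_\beta l^{-d/2}$. By Cauchy--Schwarz, $|\mathcal S\alpha_1(\Phi(x)+\eta)|\le C_\beta l^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The constants do not depend on the subsequence, so it suffices to argue along the one chosen above. By Gr\"onwall's inequality, $y_N$ converges uniformly to the solution of $\dot y=F(y)$ started at $\Phi(x(0))$.

Use normal coordinates $y=\Phi(\tilde x)+\eta$, with $J(\tilde x)^\top\eta=0$, for as long as $\tilde x\in U_0$ and $|\eta|<l$. Since $B$ is tangent, Lemma~\ref{lem:gp} gives
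\[
\tfrac12\tfrac d{dt}|\eta|^2=\eta\cdot F(y)\le C_\beta|\eta|(l^2+|\eta|).
\]
As $\eta(0)=0$, it follows that $|\eta|\le C_\beta l^2$.

Differentiating $J^\top\eta=0$ gives $(J^\top J+O(|\eta|))\,\dot{\tilde x}=J^\top F(y)$. Since $\rho$ is bounded below,
\[
\dot{\tilde x}=\bh(\tilde x)+O(\beta)+O_\beta(l^2).
\]
Hence $|\tilde x(t)-x(t)|\le C\beta+C_\beta l^2$. For small $\beta$ and $l$, these two bounds show that the coordinates remain valid up to time $T$.

The nearest state satisfies $|Y_{\hat z_N(t)}-\Phi(x(t))|\le2|y_N(t)-\Phi(x(t))|+o(1)$. Now \eqref{eq:sepN} completes the proof.
\end{proof}

\section{Conductivity of random networks}\label{app:cond}

\paragraph{An identity for subspaces}
Let $V\subset\R^n$ be a subspace that contains $\one$, and suppose its orthogonal projection $\Pi$ has all diagonal entries equal to $1/d$. Then $\dim V=n/d$. Let $\xi$ be a diagonal matrix with i.i.d.\ entries $\xi_e\in[1/M,M]$. Let $G$ be the inverse of $\Pi\xi\Pi$ on $V$, extended by zero, so that $\Pi/M\le G\le M\Pi$.

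The vector $\psi^e=G\delta_e/G_{ee}$ minimises $\langle g,\xi g\rangle$ over $g\in V$ with $g_e=1$, and the minimum is $1/G_{ee}$. Consequently $1/G_{ee}=\xi_e+C_e$, where $C_e\ge0$ and neither $C_e$ nor $\psi^e$ depends on $\xi_e$. For constant conductances $\psi^e$ equals $\psi_0^e=d\,\Pi\delta_e$. Put $\chi^e=\psi^e-\psi_0^e$.

Let $Z(s)=\E e^{-s\xi_1}$. Under $\E_s$, let the $\xi_e$ be i.i.d.\ with their law tilted by $e^{-s\xi_e}/Z(s)$. Their mean is then $m=-Z'/Z$. Define
\[
w(C)=\E_s\frac{m-\xi_1}{\xi_1+C}=\E_s\frac{(m-\xi_1)^2}{(\xi_1+C)(m+C)}\ge0,
\qquad
\av X=\frac1n\sum_e\E_s[w(C_e)X_e].
\]

\begin{lemma}\label{lem:id}
With $\Delta_1(s)=d\,\av{|\chi|^2}$ and $\Delta_2(s)=\av{\langle\one,\chi\rangle^2}$,
\begin{equation}\label{eq:id}
\frac1{H_d}-\frac{\E\langle\one,G\one\rangle}n=\int_0^\infty\Big(Z^d(1-Z^d)\Delta_1+Z^{2d}\Delta_2\Big)ds\ \ge0 .
\end{equation}
\end{lemma}

\begin{proof}
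We compare three bounded functions of $s$:
\[
f=\frac1n\E_s\langle\one,G\one\rangle,\qquad\tau=\frac dn\E_s\tr G,\qquad R=\E_s\frac d{\xi_1+\dots+\xi_d}.
\]
Since $R=d\,Z^{-d}\int_s^\infty Z^d$, we have $R'=d(mR-1)$.

From $\partial G/\partial\xi_e=-G\delta_e\delta_e^\top G$ we see that $G-\psi^e(\psi^e)^\top/(\xi_e+C_e)$ does not depend on $\xi_e$. Therefore
\[
\frac d{ds}\E_sG=\sum_e\E_s[(m-\xi_e)G]=\sum_e\E_s\big[w(C_e)\,\psi^e(\psi^e)^\top\big].
\]
With $j_e=\langle\one,\psi^e\rangle$, this gives $\tau'=d\,\av{|\psi|^2}$ and $f'=\av{j^2}$.

If $X_e$ does not depend on $\xi_e$, then $\av X=n^{-1}\sum_e\E_s[(m-\xi_e)G_{ee}X_e]$. We apply this to $X_e=1$ and to $X_e=j_e$. We have $\tr(\xi G)=\dim V$, which is Foster's identity, as well as $G_{ee}j_e=(G\one)_e$ and $\langle\one,\xi G\one\rangle=n$. Hence
\[
\av1=(m\tau-1)/d,\qquad\av j=mf-1 .
\]
Moreover $|\psi^e|^2=d+|\chi^e|^2$ and $j_e^2=2dj_e-d^2+\langle\one,\chi^e\rangle^2$. Substituting,
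\[
\tau'=d(m\tau-1)+\Delta_1,\qquad f'=2d(mf-1)-d(m\tau-1)+\Delta_2 .
\]
Subtract these from the equation for $R$, and use $Z'=-mZ$:
\[
\big(Z^d(R-\tau)\big)'=-Z^d\Delta_1,\qquad
\big(Z^{2d}(R-f)\big)'=(Z^d)'\,Z^d(R-\tau)-Z^{2d}\Delta_2 .
\]
As $Z\to0$ at infinity, the first equation gives $Z^d(R-\tau)=\int_s^\infty Z^d\Delta_1$. Insert this in the second, integrate over $(0,\infty)$, and exchange the order of integration. The result is \eqref{eq:id}.
\end{proof}

The intermediate bound $\tau\le R$ also follows from Lieb's concavity theorem, as used in \cite{tropp}. The second differential equation is what passes from the trace to the single direction $\one$. The inequality in \eqref{eq:id} is sharp for every law: if $V$ consists of the vectors that are constant on blocks of size $d$, then $\chi^e=0$. This is the network made of bundles of $d$ parallel edges placed in series.

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
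First let $\xi\in[1/M,M]$. Index the coordinates by the $n=dL^d$ edges $(z,z+e_i)$ of the torus $(\Z/L\Z)^d$, with $L\ge4$ even. Let $V$ be spanned by the discrete gradients and by $\one$, which is orthogonal to them. Then $\dim V=L^d$. Translations and permutations of the axes preserve $V$ and act transitively on the edges, so $\Pi_{ee}=1/d$.

Maximising $2\langle\one,g\rangle-\langle g,\xi g\rangle$ over $g\in V$ gives
\[
\frac{\langle\one,G\one\rangle}n=\frac1{\sigma_L},\qquad\sigma_L=\min_u\frac1n\sum_e\xi_e(1+\nabla u(e))^2 .
\]
By \cite[Theorem~1.1]{ci}, $\sigma_L\to\sigma$ almost surely. So the left side of \eqref{eq:id} tends to $1/H_d-1/\sigma$, and $\sigma\ge H_d$.

For a general law, apply this to $\min(\xi,M)+\epsilon$ and let $\epsilon\downarrow0$. The infimum \eqref{eq:sigma} passes to this decreasing limit, and it is monotone in the conductances. Thus $\sigma$ is at least the value of $H_d$ for $\min(\xi,M)$. Let $M\to\infty$.

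It remains to show that, for $d\ge2$, the integral in \eqref{eq:id} is comparable to $v_0^2$ uniformly in $L$. Here $v_s$ is the variance of $\xi_1$ under $\E_s$. For every value of $\xi_e$ in $[1/M,M]$ we have $\xi_e+C_e\in[d/M,dM]$. Hence $w(C_e)\asymp v_s$.

\emph{Upper bound.} The matrix $\tilde G=G-\Pi/m$ equals $-G(\xi-m)\Pi/m$. So $\E_s|\tilde Gu|^2\le Cv_s|u|^2$ for every deterministic $u$. We have
\[
G_{ee}\,\chi^e=\tilde G\delta_e-\tilde G_{ee}\psi_0^e,\qquad G_{ee}\langle\one,\chi^e\rangle=(\tilde G\one)_e-d\,\tilde G_{ee}.
\]
Taking $u=\delta_e$ and $u=\one$ gives $\Delta_1+\Delta_2\le Cv_s^2$. Furthermore,
\[
Zv_s\le\E[e^{-s\xi_1}(\xi_1-\E\xi_1)^2]\le e^{-s/M}v_0 .
\]
Since $Z^d\le Z^2$, the integral is at most $Cv_0^2$.

\emph{Lower bound.} If the vertex $z$ is not an endpoint of $e$, then $\nabla\delta_z$ lies in $V$ and vanishes on $e$. Minimality of $\psi^e$ gives
\[
\langle\nabla\delta_z,\xi\chi^e\rangle=-\langle\nabla\delta_z,\xi\psi_0^e\rangle .
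\]
Square, take expectations and sum over these $z$. The left side gives at most $4dM^2\E_s|\chi^e|^2$. The right side has variance $v_s\sum_{e'\ni z}\psi_0^e(e')^2$, and each edge $e'\ne e$ has an endpoint off $e$. So the right side gives at least $v_s(|\psi_0^e|^2-1)=(d-1)v_s$. Hence $\Delta_1\ge cv_s^2$. For $1\le s\le2$ we have $v_s\ge e^{-2M}v_0$ and $Z^d(1-Z^d)\ge c$, so the integral is at least $cv_0^2$.
\end{proof}

\paragraph{Comparison with the third-order bound}
If $H(\xi)=0$, then $\sigma_3=0$ and $H_d\ge\sigma_3$ is trivial; the strictness asserted after Theorem~\ref{thm:cond} refers to the case $H(\xi)>0$, where \eqref{eq:bm} is informative. In that case take $h$ as in \eqref{eq:bm}, and let $u(\xi)$ be the multiple of $\xi/(\xi+h)$ with mean one. The numbers
\[
t_i=1+u(\xi_i)-\frac1{d-1}\sum_{k\ne i}u(\xi_k)
\]
sum to $d$. Cauchy--Schwarz gives $d/\sum_i\xi_i\le d^{-1}\sum_it_i^2/\xi_i$, and taking expectations,
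\[
\frac1{H_d}\le\E\frac{u(\xi)^2}\xi+\frac{\Var u(\xi)}h=\frac1{\sigma_3}.
\]
Equality would make $\xi_1/\sum_i\xi_i$ a sum of functions of one variable each, on the support of the law. For $d\ge3$ and a non-constant law, its mixed difference in $\xi_2,\xi_3$ is non-zero, which rules this out. For $d=2$, equality would force the sum of $(x-y)/(x+y)$ around any three support points $x,y,z$ to vanish. That sum equals
\[
-\frac{(x-y)(y-z)(z-x)}{(x+y)(y+z)(z+x)},
\]
which is non-zero when the points are distinct.

\end{document}
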